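\documentclass{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\newcommand{\F}{\mathbb{F}_2}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\title{A sphere-packing bound for linear entropy extractors with few light codewords}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We ask how close to uniform the output of a binary $k\times n$ matrix can be when the input is an arbitrary random vector with independent noise of a fixed level added to each bit. Biased IID bits are a special case. Let $\beta$ be the total probability of the $2^k$ most likely inputs. If the matrix generates an $[n,k,d]$ code with $k\ge2$, we prove that the total variation distance from uniform is at least $\beta/208-e^{-\Omega(d^2/n)}$. A more general bound depends on the number of light codewords, and for this class of sources such a dependence is unavoidable. At rates bounded away from $1$, a random matrix has expected distance at most $4\beta+e^{-\Omega(n)}$. It is therefore optimal among codes of linear minimum distance, up to an absolute constant factor and an exponentially small term.

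For IID bits of fixed bias and an error $\delta\in[e^{-cn},1/4]$, the best linear extractor with minimum distance at least $C\sqrt{n\log(1/\delta)}$ outputs $\log_2(1/\delta)+O(\log n)$ fewer bits than the best unrestricted function. Here $c$ and $C$ depend on the bias. We also determine the optimal error exponent of codes with a prescribed relative distance below the Gilbert--Varshamov bound, at rates close enough to the entropy.
\end{abstract}

\section{Introduction}

A linear extractor improves the raw bits $\bar X\in\F^n$ of a random number generator by multiplying them by a fixed $k\times n$ matrix $G$. Its quality is measured by the total variation distance $\Delta_G$ between $G\bar X$ and a uniform vector. For IID bits, Lacharme \cite{Lacharme} bounded the output bias through the minimum distance of the code generated by $G$. Meneghetti, Sala and Tomasi \cite{MST} bounded $\Delta_G$ through its weight distribution, and proposed using their bound to select the matrix. Related and sharper guarantees appear in \cite{ZB,GV,SSG} and, under the name of code smoothing, in \cite{DDRT,PB}.

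The alternative to selecting a matrix is to draw one at random and use the leftover hash lemma \cite{ILL}. The error exponent of random hashing was studied by Hayashi \cite{Hayashi}, and that of random codebooks by Yagli and Cuff \cite{YC}. These results concern an average. They do not say whether a matrix designed for the source can do much better. Neither does the entropy loss bound of Radhakrishnan and Ta-Shma \cite{RT}, in which the source is chosen after the extractor.

We know of two kinds of lower bound for an individual matrix. The first ignores linearity. If $\beta(M)$ is the total probability of the $M$ most likely inputs, then testing the output on their image gives
\begin{equation}\label{eq:counting}
	\Delta_G\ge \beta(M)-M2^{-k}.
\end{equation}
This is the usual converse of random number generation \cite{VV}. It detects an error $\delta$ only through sets of about $\delta2^k$ inputs, and it is nearly attained by nonlinear functions. The second kind uses the Fourier expansion of the output, as in the bound of Sk\'orski, Soto and G\"unl\"u \cite{SSG} recalled in Section \ref{sec:lower}. For a binomial weight distribution that bound stays exponentially small even when the rate reaches the entropy.

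We work with the following sources, whose bits need not be independent.

\begin{defn}\label{def:noisy}
	Let $0<\varepsilon<1$. A random vector $\bar X\in\F^n$ is \emph{$\varepsilon$-noisy} if it is distributed as $\bar W+\bar N$, where $\bar W$ is arbitrary and $\bar N$ is independent of $\bar W$ and has IID bits with $P(N_i=1)=(1-\varepsilon)/2$.
\end{defn}

Examples are independent bits with $|P(X_i=0)-P(X_i=1)|\le\varepsilon$, and any binary process observed through a binary symmetric channel.

Our main result is Theorem \ref{thm:main}. For codes with few light words, it replaces the additive loss in \eqref{eq:counting} by a relative one, up to a small term set by the weight below which words count as light. Thus sets of almost $2^k$ inputs can be used. For IID bits these are Hamming balls about as large as a fundamental domain of $\ker G$, which explains the name sphere-packing. Theorem \ref{thm:random} shows that a random matrix meets the bound for every noisy source, at rates bounded away from $1$. Corollaries \ref{cor:length} and \ref{cor:exponent} give the resulting output length and error exponent for IID bits. Some condition on light words is necessary for noisy sources (Proposition \ref{prop:light}). We do not settle whether it is necessary for IID sources.

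The proof regards the output as the position of a random walk. From Basu, Hermon and Peres \cite{BHP} we take the idea of comparing mixing with exit times by stopping the walk where a maximal function is small; see also \cite{HP}. The direct passage from exit times to a lower bound on the distance loses the stationary measure of a set, just as \eqref{eq:counting} does, and our work consists in avoiding this loss. Projecting a small subset of the cube to a quotient goes back to Friedman and Tillich \cite{FT}.

\section{A lower bound on the total variation distance}\label{sec:lower}

We write $|x|$ for the Hamming weight, $\log$ for the binary logarithm and $h$ for the binary entropy function. The uniform measure on $\F^k$ is $\pi$, and $\pi(u)$ is the mean of a function $u$. Norms are taken with respect to the uniform probability measure.

\begin{defn}
	For a source $\bar X\in\F^n$, a $k\times n$ matrix $G$ and an integer $M\ge1$, let
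	\[
		\Delta_G=\frac12\sum_{y\in\F^k}\left|P(G\bar X=y)-2^{-k}\right|,
		\qquad
		\beta(M)=\max_{|S|\le M}P(\bar X\in S).
	\]
	If $G$ has rank $k$ and its code has $A_l$ words of weight $l$, let $L_D=\sum_{0\le l<D}A_l$.
\end{defn}

So $\beta(M)$ is the probability of guessing the raw bits in $M$ attempts, and $L_D=1$ exactly when the minimum distance is at least $D$. The known weight-distribution bounds from which we start are the following.

\begin{thm}[Meneghetti--Sala--Tomasi; Sk\'orski--Soto--G\"unl\"u]
	If $G$ has rank $k$ and $\bar X=\bar N$, then
	\[
		\frac{\sum_{l\ge1}A_l\varepsilon^{2l}}{\sum_{l\ge1}A_l\varepsilon^{l}}
		\le 2\Delta_G\le
		\Big(\sum_{l\ge1}A_l\varepsilon^{2l}\Big)^{1/2}\le\sum_{l\ge1}A_l\varepsilon^{l}.
	\]
\end{thm}

The last expression is the bound of \cite{MST}, and the other two are in \cite{SSG}.

From now on, for an integer $1\le D\le n$, we put
\[
	t=\min\{1,\ln(1/\varepsilon)\},\qquad
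	\eta_D=\exp\left(-\frac{tD^2}{1024\,n}\right).
\]

\begin{thm}\label{thm:main}
	Let $\bar X$ be $\varepsilon$-noisy and let $G$ be a $k\times n$ matrix of rank $k$. For all integers $1\le D\le n$ and $M\ge1$ with $ML_D\le2^{k-2}$,
	\begin{equation}\label{eq:main}
		\beta(M)\le\Delta_G+102\sqrt{\frac{ML_D}{2^k}}\;(\Delta_G+\eta_D).
	\end{equation}
\end{thm}

We first describe the random walk. Since $e^{-t}\ge\varepsilon$, part of the noise can be absorbed into $\bar W$, and we may assume $\varepsilon=e^{-t}$. Let $Z_0=\bar W$, and let $(Z_r)_{r\ge0}$ flip a uniformly chosen coordinate at each time of a Poisson process of rate $n/2$. Paths are right-continuous. Then $Z_t$ is distributed as $\bar X$. We call $T_s$ the transition semigroup of $Z$.

The process $Y_r=GZ_r$ is a random walk on $\F^k$ with a symmetric semigroup $P_s=e^{-s\mathcal L}$. The character $y\mapsto(-1)^{a^Ty}$ is an eigenfunction of $\mathcal L$ with eigenvalue $|a^TG|$. If the minimum distance is at least $D$, we therefore have
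\begin{equation}\label{eq:gap}
	\|P_su-\pi(u)\|_2\le e^{-Ds}\|u\|_2,\qquad
	\langle u,\mathcal Lu\rangle\ge D\left(\|u\|_2^2-\pi(u)^2\right).
\end{equation}

We use two classical inequalities. For the first see \cite{Starr,BHP}, and for the second \cite[Chapter 9]{ODonnell}.

\begin{thm}[Stein, Starr]\label{thm:maximal}
	A symmetric continuous-time Markov semigroup $Q_s$ on a finite set satisfies $\big\|\sup_{s\ge0}|Q_su|\big\|_2\le2\|u\|_2$ for every real function $u$.
\end{thm}

\begin{thm}[Bonami]\label{thm:bonami}
	For $u:\F^n\to\mathbb R$ and $s\ge0$ we have $\|T_su\|_2\le\|u\|_{1+e^{-2s}}$.
\end{thm}

For an indicator, Theorem \ref{thm:bonami} reads $\|T_s\one_S\|_2^2\le(|S|/2^n)^{1+\tanh s}$. Since $\ln2\cdot\tanh s\ge s/2$ on $[0,1]$, we get
\begin{equation}\label{eq:expansion}
	\sum_{z\in\F^n}\left(T_s\one_S(z)\right)^2\le|S|\,e^{-Ds/2}
	\qquad\text{if } |S|\le2^{n-D}\text{ and }0\le s\le1 .
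\end{equation}

The first lemma says that a probability larger than $\eta_D$ cannot decrease as fast as the nonconstant eigenfunctions do. The reason is that the number of jumps is random.

\begin{lem}\label{lem:slow}
	Let $a_0,a_1,\ldots\in[0,1]$. For $r\ge0$ let $a(r)=\E\,a_J$, where $J$ is a Poisson variable of mean $nr/2$, and for $r<0$ let $a(r)=1$. Then
	\[
		a(T-s)\le e^{Ds/16}\max\{a(T),\eta_D\}\qquad\text{for all }T\ge t,\ s\ge0 .
	\]
\end{lem}

\begin{proof}
	If $s\ge T$ the right side is at least $e^{Dt/16}\eta_D\ge1$. So let $s<T$, and assume that some $a_j$ is nonzero. For $r>0$ put $m=nr/2$ and $x(r)=\ln(1/a(r))$. Let $\tilde\E$ be expectation for the law of $J$ reweighted by $a_J/a(r)$. Differentiation gives $x'(r)=\tilde\E(m-J)/r$. For $u>0$, Jensen's inequality gives
	\[
		u\,\tilde\E(m-J)\le\ln\frac{\E\,e^{u(m-J)}}{a(r)}
		=m(e^{-u}-1+u)+x(r)\le\frac{mu^2}{2}+x(r).
	\]
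	Optimizing over $u$ we obtain $x'(r)\le\sqrt{nx(r)/r}$.

	Let $x_0=\ln(1/\eta_D)$. The function $\min\{x(r),x_0\}$ is locally Lipschitz, with derivative at most $\sqrt{nx_0/r}$ almost everywhere. Its increase from $T-s$ to $T$ is at most
	\[
		2\sqrt{nx_0}\left(\sqrt T-\sqrt{T-s}\right)\le2s\sqrt{nx_0/t}=Ds/16 .
	\]
	Hence $x(T-s)\ge\min\{x(T),x_0\}-Ds/16$, as claimed.
\end{proof}

For $B\subseteq\F^k$ let $\tau_B=\inf\{r\ge0:Y_r\notin B\}$, and define
\[
	H(r)=\max\Big\{\eta_D,\ \max_{\pi(B)\le1/2}P(\tau_B>r)\Big\}.
\]
Conditioning on the number of jumps shows that Lemma \ref{lem:slow} applies to $P(\tau_B>r)$. It also applies to $P(Z_r\in S)$ for any $S\subseteq\F^n$. In particular
\begin{equation}\label{eq:Hslow}
	H(T-s)\le e^{Ds/16}H(T)\qquad(T\ge t,\ s\ge0).
\end{equation}

The next lemma is the central step. We think of $\Psi$ as the contribution of some exceptional paths to a test $\varphi$. The lemma says that the other paths already supply the uniform mean $\pi(\varphi)$, with an error proportional to $H(t)$. The contribution of $\Psi$ is then an excess which they cannot cancel.

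\begin{lem}\label{lem:key}
	Suppose that $G$ has rank $k$ and minimum distance at least $D$. Let $\kappa>0$, let $\varphi:\F^k\to[0,1]$ satisfy $\|\varphi\|_2\le\kappa$, and let $\Psi$ be a function of $(Z_r)_{r\le t}$ with $0\le\Psi\le\varphi(Y_t)$. Suppose there are functions $\psi_s\ge0$ on $\F^k$, nonincreasing in $s\in[0,t]$, such that
	\begin{enumerate}
		\item $\|\psi_s\|_2\le2\kappa e^{-Ds/4}$;
		\item $\E[\Psi\mid\mathcal F_\tau]\le\psi_{t-\tau}(Y_\tau)$ on $\{\tau\le t\}$, for every stopping time $\tau$ of the filtration $(\mathcal F_r)$ of $Z$.
	\end{enumerate}
	Then
	\[
		\E\Psi\le\E\varphi(Y_t)-\pi(\varphi)+24\kappa H(t)\le\Delta_G+24\kappa H(t).
	\]
\end{lem}

\begin{proof}
	Define
	\[
		v_s=\psi_s+\sup_{s'\ge s}|P_{s'}\varphi-\pi(\varphi)|,\qquad
		V=\sup_{0\le s\le t}e^{Ds/8}v_s .
	\]
	Theorem \ref{thm:maximal}, applied to $P_s\varphi-\pi(\varphi)$, and \eqref{eq:gap} give $\|v_s\|_2\le4\kappa e^{-Ds/4}$. Since $v_s$ is nonincreasing, cutting $[0,t]$ at the points $4j/D$ gives
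	\[
		\|V\|_2^2\le\sum_{j\ge0}e^{j+1}\cdot16\kappa^2e^{-2j}\le72\kappa^2 .
	\]
	So the set $B=\{V>12\kappa\}$ has $\pi(B)\le1/2$.

	Let $\tau=\tau_B$ and $R=\varphi(Y_t)-\pi(\varphi)-\Psi$. On $\{\tau\le t\}$ we have $Y_\tau\notin B$, and the strong Markov property gives
	\[
		\E[R\mid\mathcal F_\tau]\ge-v_{t-\tau}(Y_\tau)\ge-12\kappa e^{-D(t-\tau)/8}.
	\]
	On $\{\tau>t\}$ we use $\Psi\le\varphi(Y_t)$, which gives $R\ge-\pi(\varphi)\ge-\kappa$. Together with \eqref{eq:Hslow}, the two cases yield
	\begin{align*}
		-\E R&\le12\kappa\,\E\,e^{-D(t-\tau)^+/8}
		=12\kappa\int_0^\infty\frac D8e^{-Ds/8}P(\tau>t-s)\,ds\\
		&\le12\kappa H(t)\int_0^\infty\frac D8e^{-Ds/16}\,ds=24\kappa H(t).
	\end{align*}
	This is the first inequality. The second holds because $0\le\varphi\le1$.
\end{proof}

We apply the lemma twice. The first application bounds its own error term.

\begin{lem}\label{lem:exit}
	If $G$ has rank $k$ and minimum distance at least $D$, then $H(t)\le3(\Delta_G+\eta_D)$.
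\end{lem}

\begin{proof}
	Let $\pi(B)\le1/2$, and let $q_s(y)$ be the probability that the walk started at $y$ has $\tau_B>s$. Then $q_s=e^{-s\mathcal L_B}\one_B$, where $\mathcal L_B$ is the principal submatrix of $\mathcal L$ on $B$. A function $u$ supported on $B$ has $\pi(u)^2\le\|u\|_2^2/2$. By \eqref{eq:gap}, all eigenvalues of $\mathcal L_B$ are therefore at least $D/2$, and $\|q_s\|_2\le e^{-Ds/2}$.

	Put $\ell=16/D$. The hypotheses of Lemma \ref{lem:key} hold for
	\[
		\varphi=q_\ell,\qquad\Psi=\one_{\{\tau_B>t\}}\,q_\ell(Y_t),\qquad
		\psi_s=q_{s+\ell},\qquad\kappa=e^{-8}.
	\]
	Here $\E\Psi=P(\tau_B>t+\ell)$. Maximizing over $B$, we get
	\[
		H(t+\ell)\le\eta_D+\Delta_G+24e^{-8}H(t).
	\]
	By \eqref{eq:Hslow} we also have $H(t)\le eH(t+\ell)$. The claim follows from $e/(1-24e^{-7})<3$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
	Suppose first that the minimum distance is at least $D$, and assume only $M\le2^{k-1}$. The Singleton bound $k\le n-D+1$ gives $M\le2^{n-D}$. Let $S$ consist of $M$ most likely inputs, and take
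	\[
		\varphi=\one_{GS},\qquad\Psi=\one_S(Z_t),\qquad\kappa=\sqrt{M/2^k},\qquad
		\psi_s(y)=\max_{z:\,Gz=y}\ \sup_{s'\ge s}T_{s'}\one_S(z).
	\]
	Then $\|\varphi\|_2\le\kappa$ and $\Psi\le\varphi(Y_t)$. Condition 2 of Lemma \ref{lem:key} holds because $\E[\Psi\mid\mathcal F_\tau]=T_{t-\tau}\one_S(Z_\tau)$ on $\{\tau\le t\}$. For $s\le t\le1$, Theorem \ref{thm:maximal} on $\F^n$ and \eqref{eq:expansion} give
	\[
		\|\psi_s\|_2^2\le2^{-k}\sum_z\sup_{s'\ge s}\left(T_{s'}\one_S(z)\right)^2
		\le4\cdot2^{-k}\sum_z\left(T_s\one_S(z)\right)^2\le4\kappa^2e^{-Ds/2},
	\]
	which is condition 1. Lemmas \ref{lem:key} and \ref{lem:exit} now give
	\begin{equation}\label{eq:largedistance}
		\beta(M)\le\Delta_G+72\sqrt{M/2^k}\,(\Delta_G+\eta_D).
	\end{equation}

	In general, impose $j=\lceil\log L_D\rceil$ independent uniformly random parity checks on the code. The expected number of surviving nonzero words of weight below $D$ is $(L_D-1)2^{-j}<1$. So there is a subcode of minimum distance at least $D$ whose dimension $k'$ satisfies $2^{k'}\ge2^k/(2L_D)\ge2M$. If $G'$ generates it, then $G'\bar X$ is the image of $G\bar X$ under a surjective linear map, and so $\Delta_{G'}\le\Delta_G$. We apply \eqref{eq:largedistance} to $G'$ and use $72\sqrt2<102$.
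\end{proof}

Taking $D=d$ and $M=2^{k-2}$, and using $\beta(2^k)\le4\beta(2^{k-2})$, we obtain the following.

\begin{cor}\label{cor:distance}
	If $\bar X$ is $\varepsilon$-noisy and $G$ generates an $[n,k,d]$ code with $k\ge2$, then
	\[
		\Delta_G\ge\frac{\beta(2^k)}{208}-\eta_d .
	\]
\end{cor}

\section{A matching upper bound}\label{sec:upper}

The leftover hash lemma bounds the error of a random matrix by $\beta(M)$ plus a collision term for the remaining inputs. We show that for a noisy source $\beta(M)$ also controls the collision term.

\begin{thm}\label{thm:random}
	Let $\bar X$ be $\varepsilon$-noisy and let $\mathbf G$ be a uniformly random $k\times n$ matrix. For positive integers $D$ and $M\le2^{n-2D}$,
	\[
		\E\Delta_{\mathbf G}\le\beta(M)+3\sqrt{\frac{2^k}{M}}\;(\beta(M)+\eta_D).
	\]
\end{thm}

\begin{proof}
	Let $\mu_r$ be the law of $Z_r$. Let $\beta_r$ be the function $\beta$ for this law, so that $\beta_t=\beta$, and let $S_r$ consist of $M$ most likely values. Put
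	\[
		\sigma_r^2=M\sum_{z\notin S_r}\mu_r(z)^2 .
	\]

	We begin with the standard argument. Let $f(y)=2^kP(\mathbf G\bar X=y,\ \bar X\notin S_t\mid\mathbf G)$. This function has mean $1-\beta(M)$ and is at most the density of the output. Hence
	\[
		\Delta_{\mathbf G}\le\pi\left((1-f)^+\right)\le\beta(M)+\tfrac12\|f-\pi(f)\|_2 .
	\]
	Two distinct inputs collide with probability $2^{-k}$, so $\E\|f-\pi(f)\|_2^2\le2^k\sigma_t^2/M$. It remains to prove $\sigma_t\le6b$, where $b=\max\{\beta(M),\eta_D\}$.

	Define
	\[
		\Gamma=\max\Big\{\eta_D,\ \max_{j\ge0}2^{-j/4}\beta(2^jM)\Big\}.
	\]
	For $0\le s\le t$ and every $M'$, Lemma \ref{lem:slow} gives
	\begin{equation}\label{eq:betaslow}
		\beta_{t-s}(M')\le e^{Ds/16}\max\{\beta(M'),\eta_D\}.
	\end{equation}
	List the probabilities $\mu_r(z)$ in decreasing order. Those in positions $(2^jM,2^{j+1}M]$ are each at most $\beta_r(2^jM)/(2^jM)$. Therefore
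	\begin{equation}\label{eq:sigma}
		\sigma_{t-s}^2\le\sum_{j\ge0}2^{-j}\beta_{t-s}(2^jM)^2
		\le e^{Ds/8}\,\Gamma^2\sum_{j\ge0}2^{-j/2}\le4e^{Ds/8}\,\Gamma^2 .
	\end{equation}

	Fix $j\ge0$ and choose $s$ with $e^{Ds/2}=2^{j+8}$, that is, $e^{Ds/16}=2^{1+j/8}$. We claim that
	\begin{equation}\label{eq:doubling}
		\beta(2^jM)\le2^{j/8}\left(2b+\Gamma/4\right).
	\end{equation}
	If $s>t$, the right side is at least $e^{Ds/16}\eta_D\ge1$. If $s\le t\le1$, then $j\le D$ and so $2^jM\le2^{n-D}$. Let $S$ consist of $2^jM$ most likely values of $Z_t$, and let $u=T_s\one_S$. We have $0\le u\le1$, and $\sum_zu(z)^2\le M/256$ by \eqref{eq:expansion}. The Cauchy--Schwarz inequality outside $S_{t-s}$ gives
	\[
		\beta(2^jM)=\sum_z\mu_{t-s}(z)u(z)\le\beta_{t-s}(M)+\frac{\sigma_{t-s}}{16},
	\]
	and \eqref{eq:doubling} follows from \eqref{eq:betaslow} and \eqref{eq:sigma}.

	By \eqref{eq:doubling} we have $\Gamma\le2b+\Gamma/4$, so $\Gamma\le8b/3$. Finally \eqref{eq:sigma} with $s=0$ gives $\sigma_t\le2\Gamma\le6b$.
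\end{proof}

For $M=2^k$ the theorem gives $\E\Delta_{\mathbf G}\le4\beta(2^k)+3\eta_D$. We combine this with Corollary \ref{cor:distance}.

\begin{cor}\label{cor:optimal}
	Let $k\ge2$ and $1\le D\le(n-k)/2$. For every $\varepsilon$-noisy source and every generator matrix $G$ of an $[n,k]$ code of minimum distance at least $D$,
	\[
		\E\Delta_{\mathbf G}\le835\,(\Delta_G+\eta_D).
	\]
\end{cor}

Here $G$ may be chosen with full knowledge of the source.

The same results hold when an observer has side information $Q$, provided $\bar N$ is independent of $(\bar W,Q)$. Indeed the source is $\varepsilon$-noisy given each value of $Q$, and our inequalities are linear in $\Delta_G$ and $\beta$. We may therefore replace both quantities by their averages over $Q$.

Light codewords cannot be ignored in these statements.

\begin{prop}\label{prop:light}
	Fix $\varepsilon\in(0,1)$. There are $\varepsilon$-noisy sources and full-rank matrices, with $k/n$ tending to a limit in $(0,1)$, for which $\beta(2^k)=e^{-o(n)}$ and $\Delta_G=o(\beta(2^k))$.
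\end{prop}

\begin{proof}
	Let $p=(1-\varepsilon)/2$, $m=\lfloor n^{2/3}\rfloor$ and $k'=\lfloor(n-m)h(p)-m(1-h(p))/2\rfloor$. For IID bits, the logarithm of the probability of the observed string has standard deviation $O(\sqrt n)$. So $n-m$ noise bits have $\beta(n2^{k'})\to0$. By Theorem \ref{thm:random}, with $D$ a small multiple of $n$, there is a $k'\times(n-m)$ matrix $G'$ whose error $\Delta'$ on these bits tends to $0$. It has full rank once $\Delta'<1/2$.

	Let $G$ be block diagonal with blocks $I_m$ and $G'$. Let the first $m$ bits of $\bar W$ be uniform. Let the other bits be zero if the first $m$ are all zero, and uniform otherwise. If $\nu_i$ is the law of $i$ noise bits and $U_i$ is uniform on $\F^i$, then $\bar X$ has law
	\[
		U_n+2^{-m}\,\nu_m\otimes(\nu_{n-m}-U_{n-m}).
	\]
	Hence $\Delta_G=2^{-m}\Delta'=o(2^{-m})$. On the other hand $P(\bar W=0)=2^{-m}$, and $k=m+k'$ exceeds $nh(p)$ by $\Omega(n^{2/3})$. Some set of $2^k$ strings therefore contains $\bar N$ with probability $1-o(1)$, and $\beta(2^k)\ge(1-o(1))2^{-m}$.
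\end{proof}

\section{The entropy loss for IID bits}\label{sec:iid}

In this section the bits of $\bar X$ are IID with $P(X_i=1)=p\in(0,1/2)$, and $\varepsilon=1-2p$. Let
\[
	\rho_i=p^i(1-p)^{n-i},\qquad b_i=\binom ni\rho_i,\qquad
	F(i)=\sum_{j\le i}b_j,\qquad V(i)=\sum_{j\le i}\binom nj .
\]
The most likely inputs form Hamming balls, so $\beta(V(i))=F(i)$.

\begin{cor}\label{cor:length}
	Fix $p$. There is $c>0$ such that the following holds for large $n$ and $e^{-cn}\le\delta\le1/4$, with implied constants depending only on $p$. Let $w$ be the least integer with $F(w)>\delta$, and let $D=\big\lceil32\sqrt{n\ln(1/\delta)/t}\,\big\rceil$.
	\begin{enumerate}
		\item Every $k\times n$ matrix of rank $k$ with $\Delta_G\le\delta$ satisfies
		\[
			k\le\log\binom nw+\log L_D+O(\log n).
		\]
		\item Some code of minimum distance at least $D$ has $\Delta_G\le\delta$ and
		\[
			k\ge\log\binom nw-O(\log n).
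		\]
		\item The largest $k$ for which an arbitrary function $\F^n\to\F^k$ has output within distance $\delta$ of uniform is
		\[
			\log\binom nw+\log\frac1\delta+O(\log n).
		\]
	\end{enumerate}
\end{cor}

Part 3 is the classical benchmark, and we include its proof in order to have it at this precision. Part 1 says that a matrix which gains $j$ bits over a random one must generate at least $2^j/n^{O(1)}$ words of weight below $D$.

\begin{proof}
	Fix $\gamma\in(0,1/2)$ with $h(\gamma)<1-h(p)$. Then also $2\gamma<1-h(p)$. Choose $c$ so small that, for large $n$,
	\[
		D\le\gamma n,\qquad w\ge pn/2,\qquad P(|\bar X|>n/2-1)\le\delta/(n+1).
	\]
	This is possible by the Chernoff bound. The central limit theorem gives $w\le pn-3$, and the choice of $D$ gives $\eta_D\le\delta$.

	For $1\le i\le pn$ we have $1\le b_i/b_{i-1}\le n$, and hence $F(i)\ge(1+1/n)F(i-1)$. It follows that
	\begin{equation}\label{eq:quantile}
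		F(w-2)\le\delta-\frac{\delta}{n+1},\qquad F(w+1)\ge\delta+\frac\delta n .
	\end{equation}
	Also $b_{w-1}\le\delta\le nb_w$. So for $|i-w|\le2$,
	\begin{equation}\label{eq:sizes}
		\log V(i)=\log\binom nw+O(\log n),\qquad
		\log\frac1{\rho_i}=\log\binom nw+\log\frac1\delta+O(\log n).
	\end{equation}

	For part 1 take $M=V(w+1)$. Either $ML_D>2^{k-2}$, or Theorem \ref{thm:main} and \eqref{eq:quantile} give $1/n\le204\sqrt{ML_D/2^k}$. In both cases $2^k=O(n^2ML_D)$.

	For part 2 take $M=V(w-2)\le2^{nh(p)}\le2^{n-2D}$ and $k=\lfloor\log(M/n^4)\rfloor$. Theorem \ref{thm:random} and \eqref{eq:quantile} give $\E\Delta_{\mathbf G}\le\delta(1-1/(2n))$. By Markov's inequality, $\Delta_{\mathbf G}\le\delta$ with probability at least $1/(2n)$. The probability that $|a^T\mathbf G|\le\gamma n$ for some $a\ne0$ is at most $2^{k+nh(\gamma)-n}$, which is exponentially small. Some matrix thus has both required properties.

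	For part 3, inequality \eqref{eq:counting} holds for every function. With $M=V(w+1)$ it gives $2^k\le nV(w+1)/\delta$, which is the upper bound.

	For the lower bound let $k$ be largest with $2^k\le p/((n+1)\rho_{w-1})$. Take the inputs in order of increasing weight, and assign each to an output that has so far received the least probability. Just after an input of weight $i$ is assigned, its output has probability at most $2^{-k}F(i)+\rho_i$. This does not exceed $2^{-k}$ provided
	\begin{equation}\label{eq:greedy}
		2^k\rho_i\le1-F(i).
	\end{equation}
	Let $m=\lfloor(n+1)p\rfloor$, a mode of the binomial law, so that $b_m\ge1/(n+1)$. For $w-1\le i<m$, \eqref{eq:greedy} follows from $\rho_i\le\rho_{w-1}$ and $1-F(i)\ge b_m$. For $m\le i\le n/2-1$ it follows from
	\[
		1-F(i)\ge\binom n{i+1}\rho_{i+1}\ge\binom nm p\rho_i\ge\frac{p\rho_i}{(n+1)\rho_{w-1}} .
	\]
	The distance from uniform is the total excess of the output probabilities over $2^{-k}$. Only inputs violating \eqref{eq:greedy} add to it, each by at most its own probability. So the distance is at most $F(w-2)+P(|\bar X|>n/2-1)\le\delta$.

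	In all three parts, \eqref{eq:sizes} gives the stated form.
\end{proof}

At a fixed rate we obtain the error exponent. For $0<q<p$ let
\[
	E(q,p)=q\ln\frac qp+(1-q)\ln\frac{1-q}{1-p}.
\]

\begin{cor}\label{cor:exponent}
	Let $0<q<1/2$, and consider sequences of full-rank $k\times n$ matrices $G_n$ with $k/n\to h(q)$.
	\begin{enumerate}
		\item Let $p\in(q,1/2)$ and $\gamma\in(0,1/2)$ satisfy $E(q,p)<t\gamma^2/1024$. Every sequence with minimum distance at least $\gamma n$ has
		\[
			\Delta_{G_n}\ge e^{-nE(q,p)-o(n)}.
		\]
		If also $h(\gamma)<1-h(q)$, some such sequence has $\Delta_{G_n}=e^{-nE(q,p)+o(n)}$.
		\item For every sequence, with no assumption on its minimum distance, there is $p_1\in(q,1/2)$, depending on the sequence, such that
		\[
			\liminf_{n\to\infty}\frac1n\ln\frac1{\Delta_{G_n}}\le E(q,p)\qquad\text{for all }p\in(q,p_1).
		\]
	\end{enumerate}
\end{cor}

\begin{proof}
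	Stirling's formula gives $\beta(2^k)=e^{-nE(q,p)+o(n)}$. In part 1, with $D=\lceil\gamma n\rceil$, the term $\eta_D$ is exponentially smaller than this. The lower bound is then Corollary \ref{cor:distance}. If $h(\gamma)<1-h(q)$, then $2D\le n-k$ for large $n$. By Theorem \ref{thm:random} and Markov's inequality, $\Delta_{\mathbf G}\le8\beta(2^k)+6\eta_D$ with probability at least $1/2$. As in the previous proof, $\mathbf G$ has full rank and minimum distance at least $\gamma n$ with probability tending to $1$.

	In part 2 let $d_n$ be the minimum distance. The output parity given by a word of weight $d_n$ shows that $\Delta_{G_n}\ge\varepsilon^{d_n}/2$. So if $\liminf d_n/n=0$, the left side is $0$. Otherwise $d_n\ge\gamma n$ for some $\gamma\in(0,1/2)$ and all large $n$. As $p$ decreases to $q$, $E(q,p)$ tends to $0$ while $t$ stays bounded away from $0$, and part 1 applies.
\end{proof}

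\section{Conclusions}

For a source with independent noise on each bit, the error of the best linear extractor of large minimum distance is governed by one number, the probability of guessing the input in $2^k$ attempts. Among codes of linear minimum distance, designing the matrix for the source gains at most a constant factor over a random choice, until the error reaches the exponentially small level $\eta_D$. For IID bits and $e^{-cn}\le\delta\le1/4$, such codes lose $\log(1/\delta)+O(\log n)$ output bits compared with unrestricted functions.

Two questions remain. First, for IID bits we have not proved the bound uniformly over all matrices: at a given rate and bias, Theorem \ref{thm:main} leaves room for codes with very many words of weight $O(\sqrt{n\log(1/\delta)})$. By Proposition \ref{prop:light}, excluding them would require more about the source than Definition \ref{def:noisy}. Second, our constants are not optimized, and the exponent is determined only at rates close to the entropy. We do not know the full range of rates on which it is optimal.

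\begin{thebibliography}{99}

\bibitem{BHP} R. Basu, J. Hermon and Y. Peres, \emph{Characterization of cutoff for reversible Markov chains}, Ann. Probab. 45 (2017).

\bibitem{DDRT} T. Debris-Alazard, L. Ducas, N. Resch and J.-P. Tillich, \emph{Smoothing codes and lattices: systematic study and new bounds}, IEEE Trans. Inform. Theory 69 (2023).

\bibitem{FT} J. Friedman and J.-P. Tillich, \emph{Generalized Alon--Boppana theorems and error-correcting codes}, SIAM J. Discrete Math. 19 (2005).

\bibitem{GV} M. Gruji\'c and I. Verbauwhede, \emph{Optimizing linear correctors: a tight output min-entropy bound and selection technique}, IEEE Trans. Inf. Forensics Secur. 19 (2024).

\bibitem{Hayashi} M. Hayashi, \emph{Tight exponential analysis of universally composable privacy amplification and its applications}, IEEE Trans. Inform. Theory 59 (2013).

\bibitem{HP} J. Hermon and Y. Peres, \emph{A characterization of $L_2$ mixing and hypercontractivity via hitting times and maximal inequalities}, Probab. Theory Related Fields 170 (2018).

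\bibitem{ILL} R. Impagliazzo, L. Levin and M. Luby, \emph{Pseudo-random generation from one-way functions}, Proc. 21st ACM STOC, 1989.

\bibitem{Lacharme} P. Lacharme, \emph{Post-processing functions for a biased physical random number generator}, Fast Software Encryption, LNCS 5086, 2008.

\bibitem{MST} A. Meneghetti, M. Sala and A. Tomasi, \emph{A weight-distribution bound for entropy extractors using linear binary codes}, arXiv:1405.2820, 2014.

\bibitem{ODonnell} R. O'Donnell, \emph{Analysis of Boolean Functions}, Cambridge University Press, 2014.

\bibitem{PB} M. Pathegama and A. Barg, \emph{Smoothing of binary codes, uniform distributions, and applications}, arXiv:2308.11009, 2023.

\bibitem{RT} J. Radhakrishnan and A. Ta-Shma, \emph{Bounds for dispersers, extractors, and depth-two superconcentrators}, SIAM J. Discrete Math. 13 (2000).

\bibitem{SSG} M. Sk\'orski, F.-J. Soto and O. G\"unl\"u, \emph{Exact bias of linear TRNG correctors: spectral approach}, arXiv:2509.26393, 2025.

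\bibitem{Starr} N. Starr, \emph{Operator limit theorems}, Trans. Amer. Math. Soc. 121 (1966).

\bibitem{VV} S. Vembu and S. Verd\'u, \emph{Generating random bits from an arbitrary source: fundamental limits}, IEEE Trans. Inform. Theory 41 (1995).

\bibitem{YC} S. Yagli and P. Cuff, \emph{Exact exponent for soft covering}, IEEE Trans. Inform. Theory 65 (2019).

\bibitem{ZB} H. Zhou and J. Bruck, \emph{Linear transformations for randomness extraction}, arXiv:1209.0732, 2012.

\end{thebibliography}

\end{document}
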